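# Limits of Combining Gradient-Based STL Controllers by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varnai and Dimarogonas control a conjunction of signal temporal logic tasks by averaging one gradient-based controller per task, and give up the satisfaction guarantee in doing so. We determine how much of it can be recovered. We consider memoryless rules that sum or maximize a total of $N$ continuous features over the tasks in $R$ successive rounds, use the same features for every task, and ignore tasks far from violation. A rule must yield a continuous feedback that keeps $M$ specifications satisfied from every feasible state under bounded drift and noise. It may assume that some unit input has inner product at least $\sigma$ with the normalized input gradient of every task near violation.

If $\sigma>1/\sqrt{R+1}$, then $R$ weighted averages suffice for every $M$. If $\sigma<1/\sqrt{R+1}$ and there are $m\ge R+2$ inputs, every such rule has $N\ge c\min\{\exp(cm),M^c\}$, where $c>0$ depends only on $R$ and $\sigma$. The original weighted average thus already attains the optimal one-round threshold $1/\sqrt2$. For one round and fixed $m\ge3$, the number of features needed in the worst case over $M$ is $\Theta(\sigma^{-(m-2)/2})$ as $\sigma\to0$.

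## I. INTRODUCTION

This paper concerns the cost of enforcing many signal temporal logic (STL) tasks at once. Many STL tasks [2] can be met by keeping robustness functions of the state above prescribed curves, for example with prescribed performance control [3] or barrier functions [4].

Varnai and Dimarogonas [1] give an inexpensive *elementary controller* for one such specification. It acts along the input gradient of the robustness function, and only in a region of interest near violation. They prove a guarantee for a conjunction when these regions are disjoint. For overlapping regions they propose a weighted average without a guarantee. Their later work [5] improves the average by a least-squares correction, again without a guarantee. Other methods obtain guarantees by shrinking the feasible set with a smooth minimum [4], [6], or by solving an optimization problem at every state [7].

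Both combinations in [1], [5] add up a few numbers per task and then process the sums. We ask whether a better choice of these numbers could restore the guarantee, and what is gained by averaging repeatedly.

The closest lower bounds we know of come from other fields and do not answer this question. Width bounds for Deep Sets networks [8]–[10] concern the representation of general symmetric functions, whereas a controller only needs one acceptable input. Dagan and Feldman [11] prove an exponential lower bound for learning separators of small margin from one round of noisy averages. They allow randomization and classification errors, while our rules receive exact values over several rounds. Nemirovski's bound for parallel optimization [12] allows several rounds, but only local queries of the objective.

We make three contributions, stated for the rules of Definition 1 and the compatibility margin $\sigma$ of Assumption 1.

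1. The main result, Theorem 2, shows that if $(R+1)\sigma^2<1$, then every $R$-round rule with a guarantee needs a number of features that is exponential in the input dimension or polynomial in the number of tasks.
2. Theorem 1 shows that this threshold is exact, using a Lipschitz version of the perceptron algorithm.
3. For one round, Theorem 3 gives the sharp order of the width as $\sigma\to0$ in each dimension $m\ge3$. Already with two inputs, Proposition 1 shows that no fixed sum of analytic features handles arbitrarily many tasks below $1/\sqrt2$.

Several ingredients are borrowed. The perceptron estimate is Novikoff's [13], and averaged updates appear in [14]. The pattern of $R+1$ nearly orthogonal directions is classical in oracle lower bounds [12]. We use Auerbach's bases of maximal volume and the quarter-circle rotation from the Maurey–Pisier concentration argument [15]. Our fixed-point step resembles arguments for path-connected subgroups [16]. The new point is that, in high dimension, a small cluster of tasks can conceal most other tasks *exactly* from any given continuous features, and that this can be repeated from round to round.

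Section II fixes the setting. Section III defines combination rules and proves the positive result. Section IV proves the lower bound, Section V treats a single round, and Section VI concludes.

## II. PRELIMINARIES

### A. System description

Consider the system

$$\dot x=f(x)+g(x)u+w,\qquad u\in\mathbb R^m,\quad w\in\mathcal B,\tag{1}$$

where the noise set $\mathcal B$ is bounded. As in [1], the STL task is encoded by $M$ robustness specifications $\rho_i(x(t))\ge\gamma_i(t)$, which we also call tasks. A pair $(x,t)$ is *feasible* if it satisfies all of them.

The curves $\gamma_i<\Gamma_i$ are smooth, and the *region of interest* of task $i$ is given by $\gamma_i\le\rho_i\le\Gamma_i$. Its weight, input gradient and direction are

$$\alpha_i=\max\Big\{0,\frac{\Gamma_i-\rho_i}{\Gamma_i-\gamma_i}\Big\},\qquad v_i=g^{\mathsf T}\nabla\rho_i,\qquad n_i=\frac{v_i}{\|v_i\|},$$

with $n_i=0$ if $v_i=0$. At a feasible pair $\alpha_i\in[0,1]$, and $\alpha_i=1$ means $\rho_i=\gamma_i$.

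**Assumption 1 (Margin $\sigma\in(0,1]$).**

(i) The maps $f$, $g$ and $\nabla\rho_i$ are locally Lipschitz, and $w(t)$ is piecewise continuous.

(ii) At every feasible pair there is a unit vector $e$ with $e\cdot n_i\ge\sigma$ for all $i$ with $\rho_i\le\Gamma_i$.

(iii) At every feasible pair with $\alpha_i=1$, we have $\dot\gamma_i-\nabla\rho_i\cdot(f+w)\le\|v_i\|$ for all $w\in\mathcal B$.

The vector $e$ may vary and is unknown to the controller. Disjoint regions of interest, as in [1], give $\sigma=1$. Condition (iii) says that a unit input suffices for each task alone. Any other bound is handled by rescaling the input.

### B. Spherical caps

Write $S$ for the unit sphere of $\mathbb R^m$. For a subspace $E$, let $\mu_E$ be the uniform probability measure on $S\cap E$. We use two facts about caps.

**Lemma 1.** On a unit sphere of dimension $d\ge1$, a cap of angular radius $\phi\le\pi/2$ has normalized measure between $(\pi d)^{-1}\sin^d\phi$ and $\frac12\sin^d\phi$.

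*Proof.* The measure is $I(\sin\phi)/(2I(1))$, where $I(b)=\int_0^b y^{d-1}(1-y^2)^{-1/2}dy$. We have $b^d/d\le I(b)\le b^dI(1)$ and $I(1)\le\pi/2$. ∎

**Lemma 2 (Böröczky and Wintsche [17]).** For $d\ge2$ and $0<\phi<\pi/2$, the $d$-dimensional unit sphere has a cover by caps of radius $\phi$ in which no point is covered more than $C_0\,d\ln d$ times. Here $C_0$ is an absolute constant.

## III. A FRAMEWORK FOR COMBINING CONTROLLERS

**Definition 1 (Combination rule).** A rule with $R\ge1$ rounds and width $N=N_1+\dots+N_R\ge1$ computes, at each $(x,t)$,

$$y_k=\bigoplus_{i=1}^M\Phi_k(\alpha_i,v_i;\,y_1,\dots,y_{k-1})\in\mathbb R^{N_k},\qquad u=\Psi(y_1,\dots,y_R).$$

On each coordinate, $\bigoplus$ is either the sum or the maximum. For fixed $y_1,\dots,y_{k-1}$, the map $\Phi_k$ is continuous on $[0,1]\times S$ and vanishes when $\alpha=0$. Otherwise $\Phi_k$ and $\Psi$ are arbitrary. They may depend on $M$ and $\sigma$, but not on the index $i$.

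**Definition 2 (Validity).** A rule is *valid for* $(M,\sigma)$ if, for every system and every $M$ tasks satisfying Assumption 1, the feedback is continuous near each feasible pair, and every solution that starts at a feasible pair stays feasible while it exists.

This is the local robustness satisfaction of [1], required of the conjunction. When the tasks share a gain function $\kappa(\alpha)$, the combinations of [1] and [5],

$$u=\frac{\sum_i\alpha_iu_i}{\sum_i\alpha_i}\ \text{ with }\ u_i=\frac{\kappa(\alpha_i)K\,v_i}{\|v_i\|^2+\Delta},\qquad u=\Big(\sum_i\alpha_iv_iv_i^{\mathsf T}+\Delta I\Big)^{-1}\sum_i\alpha_i\kappa(\alpha_i)v_i,\tag{2}$$

are one-round rules.

An *item* is a pair $(\alpha,n)\in[0,1]\times S$, and a *list* is a finite multiset of items. A list has *margin* $\sigma$ if some $e\in S$ satisfies $e\cdot n\ge\sigma$ for all its directions $n$. When a rule is applied to a list with fewer than $M$ items, the missing items have weight zero. Accordingly, maxima over such lists always include the value $0$.

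**Lemma 3.**

(a) Suppose that, under Assumption 1, the feedback of a rule is continuous near feasible pairs and satisfies $n_j\cdot u>1$ at every feasible pair with $\alpha_j=1$. Then the rule is valid.

(b) Suppose that two lists $A_+$ and $A_-$, each with margin $\sigma$ and fewer than $M$ items, produce the same $y_1,\dots,y_R$. If $A_\pm$ contains $(1,\pm c)$ for some $c\in S$, then the rule is not valid for $(M,\sigma)$.

*Proof.* (a) At a feasible pair with $\alpha_j=1$, Assumption 1(iii) gives $\dot\rho_j-\dot\gamma_j\ge\|v_j\|(n_j\cdot u-1)>0$ for all $w\in\mathcal B$. The derivative stays positive nearby, because the feedback is continuous and $\mathcal B$ is bounded. The other tasks hold strictly. Hence feasibility persists for a positive time. Since feasibility is a closed condition, it is never lost.

(b) Pad each list to length $M$ with items $(0,e)$, where $e$ witnesses its margin. Take $\dot x=u+w$ in $\mathbb R^m$ with $\|w\|\le1$. To each item $(\alpha,n)$ assign the task

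$$\rho(x)=n\cdot x+1-\alpha,\qquad\gamma=0,\qquad\Gamma=1.$$

Both instances satisfy Assumption 1. The state $x=0$ is feasible, and the task data there are the given lists. The rule therefore returns the same input $u_0$ in both instances. By symmetry, suppose $c\cdot u_0\le0$. In the instance $A_+$, the noise $w=-c$ gives $\dot\rho(0)\le-1$ for the task $\rho=c\cdot x$, which is violated immediately. ∎

### A. Control by repeated averaging

Let $\operatorname{sat}(r)=\min\{1,\max\{0,r\}\}$.

**Theorem 1.** Suppose $(R+1)\sigma^2>1$, and choose $\delta>0$ with $1+4\delta<(R+1)\sigma^2$. Set $z_0=0$ and, for $k=1,\dots,R$,

$$\omega_{ik}=\alpha_i\operatorname{sat}\Big(2-\frac{n_i\cdot z_{k-1}}\delta\Big),\qquad W_k=\sum_i\omega_{ik},\qquad z_k=z_{k-1}+\frac{\sum_i\omega_{ik}n_i}{\max\{W_k,1/2\}}.$$

With $\theta_k=\operatorname{sat}(2W_k-1)$, define

$$u=\frac2\delta\sum_{k=1}^R\theta_1\cdots\theta_k\,(z_k-z_{k-1}).\tag{3}$$

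This rule has $R$ rounds and width $R(m+1)$, satisfies $\|u\|\le2R/\delta$, and is valid for $(M,\sigma)$ for every $M$.

*Proof.* The width and the input bound follow from the formulas. Near a feasible pair, each task has either $\alpha_i\equiv0$ or $v_i\ne0$, so the feedback is locally Lipschitz.

Fix a feasible pair and a task with $\alpha_j=1$. With $\theta_{R+1}=0$, summation by parts gives

$$\frac\delta2u=\sum_{k=0}^R\theta_1\cdots\theta_k(1-\theta_{k+1})\,z_k,$$

which is a convex combination. We claim that $n_j\cdot z_k>\delta$ whenever $z_k$ has a positive coefficient.

For $k<R$, a positive coefficient implies $W_{k+1}<1$. Then $\omega_{j,k+1}<1$, which is the claim.

For $k=R$, a positive coefficient implies $W_l>1/2$ for all $l$. Each increment $z_l-z_{l-1}$ is then a convex combination of directions with $e\cdot n_i\ge\sigma$ and $n_i\cdot z_{l-1}<2\delta$. Suppose $n_j\cdot z_R\le\delta$, and put $z_{R+1}=z_R+n_j$. Each of the $R+1$ increments raises $e\cdot z$ by at least $\sigma$ and $\|z\|^2$ by at most $1+4\delta$. Thus $(R+1)^2\sigma^2\le(R+1)(1+4\delta)$, contrary to the choice of $\delta$.

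It follows that $n_j\cdot u>2$, and Lemma 3(a) applies. ∎

*Remark 1.* For $\sigma\ge1/\sqrt2$, the weighted average of [1] is itself valid with suitable gains. Take $u_i=2M\alpha_in_i$, which belongs to the elementary family of [1]. Directions with positive weight have pairwise inner products at least $2\sigma^2-1\ge0$, so $\alpha_j=1$ implies $n_j\cdot u\ge2M/\sum_i\alpha_i\ge2$. Where all weights vanish, continuity follows from $\|u\|\le2M\max_i\alpha_i$.

## IV. A LOWER BOUND FOR ALL COMBINATION RULES

The following example shows the mechanism behind the lower bound.

*Example 1 (Eleven half-planes).* Let $m=2$. Let $A_+$ consist of items of weight one: one with direction $(0,1)$, five with direction $(\frac35,-\frac45)$, and five with direction $(\frac45,\frac35)$. The vector $e=(3,1)/\sqrt{10}$ shows that it has margin $1/\sqrt{10}$. Moreover,

$$\sum_in_i=(7,0),\qquad\sum_in_in_i^{\mathsf T}=\operatorname{diag}(5,6).$$

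Its mirror image $A_-$ in the first axis has the same sums and contains the direction $(0,-1)$. Both rules in (2) therefore fail on one of the two instances, whatever their gain function and regularization.

One could try to repair this with richer features.

**Problem 1.** Given $R$ and $\sigma$ with $(R+1)\sigma^2<1$, determine how wide a valid rule must be.

### A. Hiding tasks behind other tasks

Let $\varphi$ be a continuous map on $[0,1]\times S$ with at most $N$ coordinates and $\varphi(0,\cdot)=0$. Each coordinate is marked as a sum or a maximum, and $\varphi^\Sigma$ denotes the sum coordinates. The *pool* of a list $A$ is $\bigoplus_{q\in A}\varphi(q)$.

**Definition 3 (Core).** A *core* of a nonempty compact set $C\subseteq S$ consists of the following items of $[0,1]\times C$:

- items $q_1,\dots,q_r$ whose images under $\varphi^\Sigma$ form a basis of the span of $\varphi^\Sigma([0,1]\times C)$, with the largest possible volume;
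- for each maximum coordinate, an item maximizing it on $[0,1]\times C$.

If this selects nothing, we take one arbitrary item. A core has at most $N$ items.

**Definition 4 (Hidden direction).** A direction $c$ is *$L$-hidden* by a nonempty finite set $B\subset S$ if, for every $\alpha\in[0,1]$:

- $\varphi^\Sigma(\alpha,c)$ is a linear combination of vectors in $\varphi^\Sigma([0,1]\times B)$ whose coefficients have total absolute value at most $L$;
- each maximum coordinate of $\varphi(\alpha,c)$ is at most its maximum on $[0,1]\times B$.

By Cramer's rule, every vector in $\varphi^\Sigma([0,1]\times C)$ has coordinates in $[-1,1]$ with respect to a basis of maximal volume. Thus every point of $C$ is $N$-hidden by the directions of a core of $C$.

The set of directions $L$-hidden by $B$ is closed. Hiding is also transitive: if $c$ is $L$-hidden by $B$ and each point of $B$ is $L'$-hidden by $B'$, then $c$ is $LL'$-hidden by $B'$.

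Lists have integer multiplicities, and features need not be linear in $\alpha$. The next lemma shows that hidden items can nevertheless be cancelled exactly.

**Lemma 4.** Let $Q$ be a positive integer, and let the list $A$ contain at least $Q+N+2$ copies of each item of a core of $B$. Let $H$ be a list with $L|H|\le Q$ whose directions are $L$-hidden by $B$. By deleting items from $A$ and adding at most $N(Q+N+2)$ items of $[0,1]\times B$, one can obtain a list $A'$ such that the multiset union of $A'$ and $H$ has the same pool as $A$.

*Proof.* Let $q_l=(\bar\alpha_l,p_l)$, $l=1,\dots,r$, be the basis items of the core. Use the vectors $b_l=\varphi^\Sigma(q_l)$ to identify their span with $\mathbb R^r$. Then $\varphi^\Sigma([0,1]\times B)\subseteq[-1,1]^r$. The vector $z=-\sum_{q\in H}\varphi^\Sigma(q)$ lies in this span, and $\|z\|_\infty\le Q$.

With $\{\cdot\}$ denoting the fractional part, define

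$$F(\xi)=\sum_{l=1}^r\Big(\lfloor\xi_l\rfloor\,b_l+\varphi^\Sigma\big(\{\xi_l\}\bar\alpha_l,\,p_l\big)\Big),\qquad\xi\in\mathbb R^r.$$

This map is continuous, because $\varphi^\Sigma(0,p_l)=0$ and $\varphi^\Sigma(\bar\alpha_l,p_l)=b_l$. It satisfies $\|F(\xi)-\xi\|_\infty\le N+1$. Hence $\xi\mapsto z+\xi-F(\xi)$ maps the cube $\|\xi-z\|_\infty\le N+1$ into itself. Brouwer's theorem gives a point $\xi$ with $F(\xi)=z$ and $|\lfloor\xi_l\rfloor|\le Q+N+1$.

For each $l$, change the multiplicity of $q_l$ in $A$ by $\lfloor\xi_l\rfloor$ and add the item $(\{\xi_l\}\bar\alpha_l,p_l)$. This changes the sums by $z$, which cancels $H$.

No item of $A$ loses all its copies, so no maximum decreases. No maximum increases either, since $A$ contains the maximizers over $[0,1]\times B$ and the directions of $H$ are hidden. ∎

This already extends Example 1 to all analytic features.

**Proposition 1.** Let $m\ge2$ and $\sigma<1/\sqrt2$. Consider a one-round rule that uses only sums, with $\Phi_1$ independent of $M$ and $\Phi_1(\alpha,\cdot)$ real analytic on $S$ for each $\alpha$. For all sufficiently large $M$, the rule is not valid for $(M,\sigma)$.

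*Proof.* Take orthonormal vectors $a,c$ and put $e_\pm=(a\pm c)/\sqrt2$. The set $C=\{p\in S:e_+\cdot p\ge\sigma,\ e_-\cdot p\ge\sigma\}$ contains a neighborhood of $a$. By analytic continuation, a linear functional that vanishes on $\Phi_1([0,1]\times C)$ vanishes on $\Phi_1([0,1]\times S)$. These two compact sets therefore have the same span, and $\pm c$ are $L$-hidden by the directions of a core of $C$ for some integer $L\ge1$.

Start from $L+N+2$ copies of each core item, and apply Lemma 4 separately with $H=\{(1,c)\}$ and $H=\{(1,-c)\}$. The resulting lists have the same pool, and $e_\pm$ witness their margin. Lemma 3(b) completes the proof. ∎

### B. Hiding most directions behind a small cluster

General continuous features may have small supports, so analytic continuation is unavailable. Instead we move a cap along a random quarter circle and choose a new core after each step. A core has few points, and they are all nearly orthogonal to the next step. The cap therefore needs to grow only slightly to retain them.

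Fix an integer $T\ge2$ and a number $\tau\in(0,1)$. Put $\eta=\pi/(2T)$ and

$$h_0=1,\qquad h_{j+1}=h_j\cos\eta-\tau\sin\eta\,\sqrt{1-h_j^2}.\tag{4}$$

We only use parameters for which $h_0,\dots,h_T\ge0$. Write $h=h_T$ and $\beta=\tau\sqrt{1-h^2}$.

**Lemma 5.** Let $E$ be a subspace of dimension $d\ge3$, and let $G\subseteq S\cap E$ be compact with

$$\mu_E(G)>\nu:=\tfrac12TN(1-\tau^2)^{(d-2)/2}.$$

There are a vector $a\in S\cap E$, a nonempty finite set $B\subseteq G$ and a compact set $G'\subseteq G\cap a^\perp$ such that:

(i) $p\cdot a\ge h$ and $p\cdot c\ge-\beta$ for all $p\in B$ and $c\in G'$;

(ii) every point of $G'$ is $N^T$-hidden by $B$;

(iii) $\mu_{E\cap a^\perp}(G')\ge\mu_E(G)-\nu$.

*Proof.* For $a\in S\cap E$ and $1\le j\le T$, put $C_j(a)=\{p\in G:p\cdot a\ge h_j\}$. Let $B_j(a)$ be the set of directions of a core of $C_j(a)$, or the empty set if $C_j(a)$ is empty.

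The cores can be chosen as Borel functions of $a$. Indeed, $C_j$ has a closed graph and compact values. Where it is nonempty, the measurable maximum theorem [18, Theorem 18.19] gives Borel maximizers of any continuous function on its finite products with itself and $[0,1]$. Apply this to each maximum coordinate and to the $r$-dimensional volume for each $r\le N$, and take the largest $r$ with positive volume.

Let $(c,a)$ be a uniformly random orthonormal pair in $E$. For $1\le j<T$, set

$$a_j=c\cos j\eta+a\sin j\eta,\qquad b_j=-c\sin j\eta+a\cos j\eta,$$

and set $(a_T,b_T)=(a,c)$. Each $(a_j,b_j)$ is a uniformly random orthonormal pair. Thus, given $a_j$, the vector $b_j$ is uniform on a sphere of dimension $d-2$. By Lemma 1, each of the at most $N$ points $p\in B_j(a_j)$ satisfies

$$p\cdot b_j\ge-\tau\sqrt{1-(p\cdot a_j)^2}\tag{5}$$

except with conditional probability at most $\frac12(1-\tau^2)^{(d-2)/2}$. With probability at least $\mu_E(G)-\nu$, we therefore have $c\in G$ and (5) for all $j$ and all $p\in B_j(a_j)$.

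Consider this event. Since $c\cdot a_1=h_1$, we have $c\in C_1(a_1)$. For $j<T$ we have $a_{j+1}=a_j\cos\eta+b_j\sin\eta$, and the right side of (4) is increasing in $h_j\in[0,1]$. Hence (5) gives

$$B_j(a_j)\subseteq C_{j+1}(a_{j+1}).$$

So $c$ is $N$-hidden by $B_1(a_1)$, and each point of $B_j(a_j)$ is $N$-hidden by $B_{j+1}(a_{j+1})$. By transitivity, $c$ is $N^T$-hidden by $B_T(a)$. For $j=T$, inequality (5) gives $p\cdot c\ge-\beta$ for all $p\in B_T(a)$.

Fix a value of $a$ for which the event has conditional probability at least $\mu_E(G)-\nu$. Take $B=B_T(a)$. Let $G'$ consist of all $c\in G\cap a^\perp$ that are $N^T$-hidden by $B$ and satisfy $p\cdot c\ge-\beta$ for all $p\in B$. This set is compact and has the required measure. ∎

### C. Several rounds

A later round can inspect the corrections used to deceive an earlier one. We therefore let the $k$-th cluster cancel the features of the first $k$ rounds jointly.

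**Lemma 6.** Let $m\ge R+2$, and consider a rule with $R$ rounds and width $N$ such that

$$RTN(1-\tau^2)^{(m-R-1)/2}<1,\qquad M\ge(2N)^{(T+1)(R+1)}.\tag{6}$$

There are orthonormal vectors $a_1,\dots,a_R,c$, nonempty finite sets $B_1,\dots,B_R\subset S$, and lists $A_\pm$ with fewer than $M$ items such that:

(i) $A_\pm$ contains $(1,\pm c)$, and its other directions lie in $B_1\cup\dots\cup B_R$;

(ii) $p\cdot a_k\ge h$ and $p\cdot p'\ge-\beta$ for all $p\in B_k$ and $p'\in B_{k+1}\cup\dots\cup B_R\cup\{c,-c\}$;

(iii) $A_+$ and $A_-$ produce the same $y_1,\dots,y_R$.

*Proof.* Put $\Lambda=(2N)^{T+1}$ and $Q_k=\Lambda^{R+1-k}$ for $1\le k\le R+1$. Since $\Lambda\ge4N^{T+1}$,

$$N^{T+1}Q_{k+1}+N+2\le Q_k.\tag{7}$$

Start with $E_0=\mathbb R^m$ and $G_0=S$. At stage $k$, the values $y_1,\dots,y_{k-1}$ have been fixed. They determine the joint feature map

$$\varphi_k=\big(\Phi_1(\cdot),\ \Phi_2(\cdot\,;y_1),\ \dots,\ \Phi_k(\cdot\,;y_1,\dots,y_{k-1})\big).$$

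By induction on the round, any list whose $\varphi_k$-pool is $(y_1,\dots,y_k)$ produces these values in the first $k$ rounds.

Apply Lemma 5 to $\varphi_k$, $E_{k-1}$ and $G_{k-1}$. It gives a vector $a_k$, a set $B_k\subseteq G_{k-1}$, and a set $G_k\subseteq G_{k-1}\cap E_k$, where $E_k=E_{k-1}\cap a_k^\perp$. Since $\dim E_{k-1}\ge m-R+1$, condition (6) shows that each stage loses less than $1/(2R)$ in measure. The lemma is therefore applicable at every stage, and $\mu_{E_R}(G_R)>1/2$.

Let $H_k$ consist of $Q_k$ copies of each item of a $\varphi_k$-core of $B_k$. For $k=1$, put $A_1=H_1$. For $k>1$, the directions of $H_k$ lie in $G_{k-1}$, so they are $N^T$-hidden by $B_{k-1}$ with respect to $\varphi_{k-1}$. Also $|H_k|\le NQ_k$, and $A_{k-1}$ contains $H_{k-1}$. By (7), Lemma 4 applies with $Q=N^{T+1}Q_k$. It yields a list $A_k$ that contains $H_k$ and has the same $\varphi_{k-1}$-pool as $A_{k-1}$. In both cases, define $y_k$ as the value of round $k$ on $A_k$. This completes stage $k$.

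Since $\mu_{E_R}(G_R)>1/2$, the set $G_R$ contains an antipodal pair $\pm c$. Apply Lemma 4 to $A_R$ and $\varphi_R$ with $Q=N^{T+1}$, once for $H=\{(1,c)\}$ and once for $H=\{(1,-c)\}$. This gives lists $A_\pm$ satisfying (i) and (iii). Property (ii) follows from Lemma 5(i), because all the directions $p'$ lie in $G_k$.

Finally, each $B_k$ contributes at most $NQ_k$ items through $H_k$ and at most $NQ_k$ through Lemma 4. Hence

$$|A_\pm|\le1+2N\sum_{k=1}^RQ_k\le1+\tfrac83N\Lambda^R<\Lambda^{R+1}\le M.\qquad∎$$

We can now answer Problem 1.

**Theorem 2.** Let $m\ge R+2$ and $\varepsilon:=1-(R+1)\sigma^2>0$. Every $R$-round rule that is valid for $(M,\sigma)$ has width

$$N\ge\min\left\{\frac{\varepsilon}{25R}\exp\Big(\frac{\varepsilon(m-R-1)}{4(R+3)^2}\Big),\ \ \frac12M^{\varepsilon/(26(R+1))}\right\}.\tag{8}$$

This holds even if validity is required only for the single integrator with affine robustness functions and constant specification curves.

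*Proof.* Take $T=\lceil24/\varepsilon\rceil$ and $\tau=\sqrt{\varepsilon/2}/(R+3)$. As long as $h_j\ge1-\varepsilon/4$, we have $1-h_j^2\le\varepsilon/2$, and (4) gives $h_j-h_{j+1}\le\eta^2/2+\eta\varepsilon/8$. Over $T$ steps these decrements total at most

$$\frac{\pi^2}{8T}+\frac{\pi\varepsilon}{16}\le\Big(\frac{\pi^2}{192}+\frac\pi{16}\Big)\varepsilon<\frac\varepsilon4.$$

By induction, $h_j\ge1-\varepsilon/4$ for all $j\le T$. Consequently $h^2\ge1-\varepsilon/2$ and $R\beta\le\varepsilon/2$.

Suppose that (8) fails. Since $T\le25/\varepsilon$, $T+1\le26/\varepsilon$ and $1-\tau^2\le\exp(-\tau^2)$, both conditions in (6) hold. It remains to show that the lists from Lemma 6 have margin $\sigma$.

A point in the convex hull of the directions of $A_\pm$ can be written as a convex combination $z=\sum_{k=1}^{R+1}\lambda_kz_k$, with $z_k\in\operatorname{conv}B_k$ for $k\le R$ and $z_{R+1}=\pm c$. By Lemma 6(ii), $\|z_k\|\ge h$ and $z_k\cdot z_l\ge-\beta$ for $k\ne l$. Therefore

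$$\|z\|^2\ge(h^2+\beta)\sum_k\lambda_k^2-\beta\ge\frac{h^2-R\beta}{R+1}\ge\frac{1-\varepsilon}{R+1}=\sigma^2.$$

If $z^*$ is the point of least norm in this convex hull, then $e=z^*/\|z^*\|$ satisfies $e\cdot n\ge\|z^*\|\ge\sigma$ for every direction $n$ of the list. By Lemma 3(b), the rule is not valid. ∎

**Corollary 2.1.** Fix $\sigma\in(0,1)$ such that $1/\sigma^2$ is not an integer. Consider families of valid rules, one for each $m$ and $M$, whose width is bounded by a polynomial in $m$ alone. The least number of rounds for which such a family exists is exactly $\lfloor1/\sigma^2\rfloor$.

*Proof.* Theorem 1 applies to $R=\lfloor1/\sigma^2\rfloor$. Theorem 2 applies to every smaller $R$, with $m$ and then $M$ taken large. ∎

*Remark 2.* For fixed $R$ and $\sigma$ below the threshold, (8) shows that polynomially many tasks defeat a rule of polynomial width once $m$ is large. The number of tasks used is at least exponential in $R$. This is consistent with the smooth perceptron [19], which takes $O(\sqrt{\log M}/\sigma)$ iterations.

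## V. COMBINING CONTROLLERS IN ONE ROUND

### A. The required width

Let $N^*(m,\sigma)$ be the least $N$ such that, for every $M$, some one-round rule of width $N$ is valid for $(M,\sigma)$.

**Theorem 3.** Let $m\ge3$ and $0<\sigma<1/\sqrt2$. Put $s=\sigma/\sqrt{1-\sigma^2}$ and $\varepsilon=1-2\sigma^2$. For an absolute constant $C_1$,

$$\max\Big\{\tfrac12(8s)^{-\frac{m-2}2},\ \tfrac{\varepsilon}{25}\exp\tfrac{\varepsilon(m-2)}{64}\Big\}\le N^*(m,\sigma)\le C_1m^4\min\Big\{(81/s)^{\frac{m-2}2},\ s^{-\frac{m-1}2}\Big\}.$$

In particular, $N^*=\Theta(\sigma^{-(m-2)/2})$ for fixed $m$ as $\sigma\to0$. This is the exponent familiar from polytope approximation [20]. Since $s^2=(1-\varepsilon)/(1+\varepsilon)$, both bounds also have exponential rate of order $\varepsilon m$ near the threshold.

*Proof.* **Lower bounds.** The second is Theorem 2 with $R=1$ and $M$ large. The first is trivial for $s\ge1/8$. For $s<1/8$, take $T=2$ and $\tau=1-4s$, so that $h=2s$ and $1-\tau^2\le8s$. If $N<\frac12(8s)^{-(m-2)/2}$, then Lemma 6 applies for large $M$.

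The unit vectors $e_\pm=\sqrt{1-\sigma^2}\,a_1\pm\sigma c$ satisfy $e_\pm\cdot(\pm c)=\sigma$. For $p\in B_1$ they satisfy $e_\pm\cdot p\ge2s\sqrt{1-\sigma^2}-\sigma=\sigma$. Lemma 3(b) now shows that the rule is not valid.

**A rule from a separating set.** Call a finite set $\mathcal P\subset S$ *separating* if, for all $a,n\in S$ with $a\cdot n\le0$, some $p\in\mathcal P$ satisfies

$$\angle(p,a)-\angle(p,n)>\arccos s.\tag{9}$$

The set $K_a=\{z:\|z\|\le1,\ a\cdot z\ge s\}$ is the convex hull of the cap of radius $\arccos s$ about $a$. By the triangle inequality, (9) implies $p\cdot n>\max_{z\in K_a}p\cdot z$. By compactness, there is a $\zeta>0$ such that $p$ can always be chosen to make this gap at least $\zeta$.

Take $\lambda>M/\zeta$, and sum the features $\alpha\exp(\lambda\,p\cdot n)\,(1,n)$ for $p\in\mathcal P$. The width is $(m+1)|\mathcal P|$. At a feasible pair with $\alpha_j=1$, these sums determine the averages

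$$z_p=\frac{\sum_i\alpha_i\exp(\lambda\,p\cdot n_i)\,n_i}{\sum_i\alpha_i\exp(\lambda\,p\cdot n_i)}.$$

The coefficient of $n_i$ in $z_p$ is at most $\exp(-\lambda\,p\cdot(n_j-n_i))$. Hence

$$p\cdot n_j-p\cdot z_p\le M\max_{r\ge0}r\exp(-\lambda r)<\zeta.\tag{10}$$

Let $z$ be the point of least norm in the convex hull of the $z_p$. Then $e\cdot z\ge\sigma$, so $a=z/\|z\|$ is defined. Suppose $a\cdot n_j\le0$. Since $e\cdot a$ and $e\cdot n_j$ are positive and $\angle(a,n_j)\ge\pi/2$,

$$1\ge(e\cdot a)^2+(e\cdot n_j)^2\ge\sigma^2/\|z\|^2+\sigma^2.$$

Thus $\|z\|\ge s$. Every $z_p$ satisfies $a\cdot z_p\ge\|z\|$ and so lies in $K_a$. This contradicts (10) and the choice of $\zeta$. We conclude that $n_j\cdot z>0$.

Tasks of weight zero can be replaced by items $(0,e)$ without changing the sums. The ordered lists of $M$ items with margin $\sigma$ and $\alpha_j=1$ form a compact set, and on their pools $z$ is a continuous function of the pool. Hence $n_j\cdot z\ge\zeta'$ for a constant $\zeta'>0$. Choose a polynomial map $\Psi$ within distance $1/2$ of $2z/\zeta'$ on these pools. Then $n_j\cdot u>1$, and the rule is valid by Lemma 3(a).

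**Small separating sets.** Given $a\cdot n\le0$, choose orthonormal vectors $b_1,b_2$ and an angle $\phi\in[0,\pi/4]$ with

$$n=b_1\cos\phi+b_2\sin\phi,\qquad a=-b_1\cos\phi+b_2\sin\phi.$$

Write $p_l=p\cdot b_l$, $X=p\cdot n$ and $Y=p\cdot a$. Condition (9) is equivalent to

$$X>Y,\qquad XY+\sqrt{(1-X^2)(1-Y^2)}<s.\tag{11}$$

The left side of the second inequality is at most $1-(X-Y)^2/2\le1-p_1^2$. So $p_1>\sqrt{1-s}$ suffices. The centers of any cover of $S$ by caps of radius $\arcsin((1-1/m)\sqrt s)$ are therefore separating. Lemmas 1 and 2 give such a cover with $O(m^2\ln m)\,s^{-(m-1)/2}$ caps.

For the other upper bound, suppose $p_1>|p_2|$. Then $X>0>Y$, and (11) becomes $X^2+Y^2-2sXY>1-s^2$. Its left side is

$$2(1+s)p_1^2\cos^2\phi+2(1-s)p_2^2\sin^2\phi\ \ge\ (1+s)p_1^2+(1-s)p_2^2.$$

It is thus enough to have

$$p_1>|p_2|,\qquad1-p_1^2-p_2^2\le s(p_1^2-p_2^2).$$

Both hold if $p$ is within distance $\sqrt s/4$ of the arc $\{b_1\cos\psi+b_2\sin\psi:|\psi|\le\pi/8\}$. Indeed, we then have $p_1>0$, $1-p_1^2-p_2^2\le s/16$ and $p_1^2-p_2^2\ge1/\sqrt2-1/2>1/16$.

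The ends of this arc are more than $1/2$ apart. It therefore meets one of the at most $5m^{3/2}$ sections of $S$ on which a standard coordinate equals an integer multiple of $1/(2\sqrt m)$. Each section is a point or a sphere of dimension $m-2$ and radius at most one. Packing balls into a spherical shell shows that it has a $\sqrt s/4$-net with at most $2(m-1)(1+8/\sqrt s)^{m-2}$ points. The union of these nets is separating and has at most $10m^{5/2}(81/s)^{(m-2)/2}$ points.

Multiplying the two cardinality bounds by $m+1$ completes the proof. ∎

### B. Practical considerations

*The instances are easy to control.* In each instance of Lemma 3(b), the constant input $e/\sigma$ satisfies every task for all time. The difficulty lies in finding such an input from the pooled features. Allowing the rule to know $x$, $t$, $f$ and $g$ does not help, since these agree in the two instances.

*The failure persists under perturbation.* Suppose the feedback in the failing instance is $\ell$-Lipschitz with $\ell>0$ and $\|u(0)\|\le U$. For $\ell t\le1$, Grönwall's inequality gives $\|x(t)\|\le2(U+1)t$, so $\dot\rho\le-1+2(U+1)\ell t$. At time $1/(2(U+1)\ell)$ we obtain

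$$\rho\le-\frac1{4(U+1)\ell}.$$

By continuous dependence, an open set of strictly feasible initial states also fails. If the rule is continuous in the task data, repeated tasks can be perturbed into distinct ones without removing the failure.

*Steering does not help.* In the unicycle-type systems of [1], the steering input $u_2$ does not enter $\dot\rho_i$. For example, take $\dot x_1=\cos(x_2)u_1+w_1$ and $\dot x_2=u_2$, with $x_1,u_1\in\mathbb R^m$. At $x_2=0$, the lists constructed above defeat the rule used for $u_1$, whatever continuous law is chosen for $u_2$.

*Scope.* The bounds concern exact guarantees from all feasible states. They do not exclude methods that shrink the feasible set [4], [6] or use gains that diverge at its boundary [3]. They also do not cover controllers with memory or features tailored to individual task indices.

## VI. CONCLUSIONS

For the combination rules of Definition 1, the margin $1/\sqrt{R+1}$ separates two regimes. Above it, $R$ weighted averages guarantee any number of tasks. Below it, the width must grow exponentially with the number of inputs or polynomially with the number of tasks. In particular, no one-round rule of subexponential width improves the threshold of the weighted average in [1] by a fixed amount for all dimensions and numbers of tasks. The best exponent of $M$ in (8) and the boundary case $(R+1)\sigma^2=1$ with $R\ge2$ remain open.

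## REFERENCES

[1] P. Varnai and D. V. Dimarogonas, "Gradient-based STL control with application to nonholonomic systems," arXiv:1909.02483, 2019.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *Proc. FORMATS/FTRTFT*, 2004.

[3] L. Lindemann, C. K. Verginis, and D. V. Dimarogonas, "Prescribed performance control for signal temporal logic specifications," in *Proc. IEEE CDC*, 2017.

[4] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Systems Letters*, vol. 3, 2019.

[5] P. Varnai and D. V. Dimarogonas, "Guided policy improvement for satisfying STL tasks using funnel adaptation," arXiv:2004.05653, 2020.

[6] T. G. Molnar and A. D. Ames, "Composing control barrier functions for complex safety specifications," arXiv:2309.06647, 2023.

[7] P. Mestres, J. Cortés, and E. D. Sontag, "Universal formulas for safe control and their neural network approximations," arXiv:2505.24744, 2025.

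[8] M. Zaheer et al., "Deep sets," in *Proc. NeurIPS*, 2017.

[9] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne, "On the limitations of representing functions on sets," in *Proc. ICML*, 2019.

[10] A. Syed, A. Nambiar, and J. W. Siegel, "Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling," arXiv:2605.08377, 2026.

[11] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *Proc. ACM STOC*, 2020.

[12] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, 1994.

[13] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

[14] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," arXiv:1512.09170, 2015.

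[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

[16] M. Goto, "On an arcwise connected subgroup of a Lie group," *Proceedings of the American Mathematical Society*, vol. 20, 1969.

[17] K. Böröczky Jr. and G. Wintsche, "Covering the sphere by equal spherical balls," in *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*. Springer, 2003.

[18] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.

[19] N. Soheili and J. Peña, "A smooth perceptron algorithm," *SIAM Journal on Optimization*, vol. 22, 2012.

[20] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.
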